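# Tightness of convex robust control design against nonlinear policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Kotsalis and Lan gave a convex program that designs affine policies for partially observed Markov jump linear systems with Gaussian noise and disturbances in an intersection of $s$ ellipsoids. Its tightness guarantee concerns affine policies only. We show that, with full switching memory, infeasibility of this program excludes every causal policy with mean-square bounded controls, once the uncertainty set is enlarged and the performance levels are lowered by an arbitrarily small amount.

For $r$ convex quadratic specifications, the squared enlargement factor is $O(r\ln 2s)$. For fixed $r$ and $s\to\infty$ it is $(2+o(1))r\ln s$, which is best possible. If $r\ge2$ and linear terms are present, these two bounds also require multiplying the noise variance by $2$ and by $1+o(1)$, respectively. Some such increase is necessary.

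For averaged specifications without linear terms, a randomized algorithm attains the guarantee, up to a factor $1+\varepsilon$ in the levels, without enumerating switching paths. Its cost is polynomial in the problem size, $1/\varepsilon$ and the open-loop mean-square gain.

## 1 Introduction

We study a finite-horizon linear system whose matrices switch according to an observed Markov chain. The state is measured only in part, and the system is driven by Gaussian noise and an unknown bounded disturbance. A controller must satisfy several quadratic specifications for every value of that disturbance. We ask what can be concluded when the standard convex design procedure fails.

Kotsalis and Lan [1] obtain this procedure from the purified outputs of [4] and the approximate $S$-lemma, which goes back to [3]. Their Theorem 1 says that an affine policy rejected by the convex program violates a tightened specification. For $s>1$ ellipsoids the stated factor is
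$$2\ln(s+1)+2\sqrt{\ln(s+1)}+1 .$$
For systems without switching, Kotsalis, Lan and Nemirovski [2, Theorem 2] treat ellitopic uncertainty, with the factor $3\ln(6s)$ on the squared size of the set. Neither result excludes that a nonlinear policy does much better.

Affine policies are optimal in certain scalar problems [6] and for a single quadratic cost under Wasserstein ambiguity [8]. They can lose polynomial factors in two-stage robust linear programs [7].

Besides [1, 2], the closest work is that of Juditsky and Nemirovski [5]. They compare a linear estimator designed by semidefinite programming with all estimators on an ellitope. Their problem is static and has one loss, and their factor involves the logarithm of the ratio of signal size to optimal risk. Our factors involve no such ratio.

As in [5], we turn a dual solution into a prior on the disturbance. We use a bounded prior of small Fisher information, an idea from the van Trees method [9, 10]. A nonlinear policy is then replaced by its average gain, as in statistical linearization [11]. The main difficulty is that each specification has its own worst-case mean and covariance, while a single linearization must serve them all.

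Section 2 fixes notation, and Section 3 states the problem and our contributions. Section 4 contains the main theorem and the algorithm. Section 5 gives extremal examples, and Section 6 concludes. Auxiliary proofs are in the appendices.

## 2 Notation

We write $|\cdot|$ for the Euclidean norm, $\preceq$ for the semidefinite order, $\dagger$ for the pseudoinverse, and $y_0^t=(y_0,\dots,y_t)$. The upper left entry of a matrix $W$ is $W_{00}$.

A probability density $\pi$ is *regular* if it is even and Lipschitz, and both $\pi$ and $\nabla\pi$ decay exponentially. Derivatives are understood almost everywhere. The score of $\pi$ is $S=-\nabla\pi/\pi$. If $\eta$ has density $\pi$, integration by parts gives $\mathbb ES=0$ and $\mathbb E\eta S^T=I$. By Fubini's theorem,
$$\int F\,\partial_a\pi=0\quad\text{if $F$ is constant on lines parallel to $a$ and $F\partial_a\pi$ is integrable.}\tag{1}$$

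## 3 Problem Statement

### 3.1 System

For $t=0,\dots,N-1$, let
$$\begin{aligned}x_0&=z+\Sigma_0^{1/2}e_{-1},\\ x_{t+1}&=A_t[\theta_t]x_t+B_t[\theta_t]u_t+B^{(d)}_t[\theta_t]d_t+B_t^{(s)}[\theta_t]e_t,\\ y_t&=C_t[\theta_t]x_t+D_t^{(d)}[\theta_t]d_t+D_t^{(s)}[\theta_t]e_t .\end{aligned}$$
Here $\theta$ is an observed Markov chain with $m$ states and known law. The noise $e=(e_{-1},\dots,e_{N-1})\sim\mathcal N(0,\sigma^2I)$ is independent of $\theta$. Its nominal level is $\sigma=1$. The disturbance $\zeta=(z,d_0,\dots,d_{N-1})\in\mathbb R^n$ is deterministic.

With $\xi=(\zeta,e)$, the trajectory $w=(x_1,\dots,x_N,u_0,\dots,u_{N-1})$ equals $\mathcal Bu+\mathcal G\xi$, where the matrices $\mathcal B,\mathcal G$ depend on $\theta$.

### 3.2 Uncertainty set description

Let $Q_1,\dots,Q_s\succeq0$ have a positive definite sum, and put $Q(X)=(\operatorname{tr}Q_iX)_{i\le s}$. Let $\mathcal T\subset\mathbb R^s_+$ be convex, compact, closed under decreasing coordinates within $\mathbb R_+^s$, and contain a positive vector. We use the ellitope
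$$\mathscr D=\{\zeta:Q(\zeta\zeta^T)\in\mathcal T\}.$$
It is the unit ball of a norm $\|\cdot\|_{\mathscr D}$. The support function of $\mathcal T$ is denoted by $\phi$. The setting of [1] is $\mathcal T=[0,1]^s$, where $\phi(\lambda)=\sum_i\lambda_i$ for $\lambda\ge0$.

### 3.3 Causal and affine control laws

A *causal policy* makes $u_t$ a Borel function of $(\theta_0^t,y_0^t)$. The purified output is $v_t=y_t-\hat y_t$, where $\hat y_t$ is the output under the same modes and controls with $\xi=0$. Thus
$$v_0^t=O_t\xi,$$
where $O_t$ depends only on $\theta_0^t$. Since $\hat y_t$ is determined by $(\theta_0^t,u_0^{t-1})$, induction shows that under any causal policy $u_t$ is a Borel function of $(\theta_0^t,v_0^t)$.

An *affine policy* has the form $u_t=h_t+H_tv_0^t$, with $h_t,H_t$ functions of $\theta_0^t$. This is full switching memory, the case $T=N-1$ of [1]. We collect the parameters in $\chi$. Then
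$$w=b+Z\zeta+Ke,\qquad b=\mathcal Bh,\qquad [Z,K]=\mathcal B\operatorname{col}_t(H_tO_t)+\mathcal G .$$
The coefficients $b,Z,K$ depend on $\theta$ and are affine in $\chi$.

### 3.4 Performance specifications

For $j=1,\dots,r$, let $q_j(w)=w^T\mathcal A_jw+2\beta_j^Tw$ with $\mathcal A_j\succeq0$. Specification $j$, with level $\gamma_j$, is either
$$\mathbb E\,q_j(w)\le\gamma_j\quad\text{(averaged type)}\qquad\text{or}\qquad q_j(\mathbb Ew)\le\gamma_j\quad\text{(mean type)}.$$
If $m=1$ we also allow, as in [1], covariance bounds $\mathcal Q_k\operatorname{Cov}(w)\mathcal Q_k^T\preceq\tilde\Sigma_k$. These do not count towards $r$.

A causal policy *meets the specifications at $(\rho,\sigma)$* if, at noise level $\sigma$, they all hold for every $\zeta\in\rho\mathscr D$, and
$$\sup_{\zeta\in\rho\mathscr D}\mathbb E|u|^2<\infty.\tag{2}$$

### 3.5 Contributions

Theorem 1 extends the tightness statement of [1] from affine to causal policies. For $r=1$ its factor is $2\ln s+O(\ln\ln s)$. This is below the factors of [1, 2] for sufficiently large $s$, although the class of competitors is larger. For moderate $s$ and affine competitors, the earlier factors remain smaller.

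With several specifications our factor grows linearly in $r$, unlike the factors for affine competitors. Theorem 6 shows that this is unavoidable and identifies the leading constant.

The convex program has polynomial size when $m=1$, and has at least $m^N$ variables otherwise. Theorem 5 avoids this enumeration for averaged specifications without linear terms.

## 4 Convex design

For an affine policy at $\sigma=1$, the left side of specification $j$ is the quadratic form of a symmetric matrix $W_j[\chi]$ at $(1,\zeta)$. The map $W_j$ is matrix convex. After eliminating its slack matrices, the design program of [1, 2] asks for $\chi$ and $\lambda^1,\dots,\lambda^r\in\mathbb R^s_+$ with
$$W_j[\chi]\preceq\begin{bmatrix}\gamma_j-\phi(\lambda^j)&0\\0&\sum_i\lambda^j_iQ_i\end{bmatrix}\ \ \forall j,\qquad \mathcal Q_kKK^T\mathcal Q_k^T\preceq\tilde\Sigma_k\ \ \forall k.\tag{3}$$
Evaluating the quadratic forms at $(1,\zeta)$ shows that any solution meets the specifications at $(1,1)$. For the converse, put
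$$\Theta=2\ln s+3\ln(\ln s+4)+9,\qquad M=\min\{r,\sqrt{2r\Theta}\}.$$

**Theorem 1.** *Suppose that (3), with full switching memory, is infeasible, and let $\varepsilon>0$. In each of the following cases, no causal policy meets the specifications with levels $\gamma_j-\varepsilon$ at $(\rho,\sigma)$.*

- *(a) $r=1$, $\ \rho^2=\Theta+1$ and $\sigma=1$.*
- *(b) All $\beta_j=0$, $\ \rho^2=r\Theta$ and $\sigma=1$.*
- *(c) The specifications are arbitrary, $\alpha\in(0,1)$, and*
$$\sigma^2=\frac1{1-\alpha},\qquad \rho=\sigma\sqrt{r\Theta}+\frac{4M}{\alpha}.$$

In (c), the choice $\alpha=1/2$ gives $\sigma^2=2$ and $\rho^2\le162\,r\Theta$. For fixed $r$ and $s\to\infty$, the choice $\alpha=(\ln s)^{-1/4}$ gives $\sigma^2=1+o(1)$ and $\rho^2=(2+o(1))r\ln s$.

The proof uses two densities, constructed in Appendices A1 and A2. The first accounts for the worst-case covariances and the second for the worst-case means.

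**Proposition 2.** *For any $P_1,\dots,P_s\succeq0$ there is a regular density $p$ whose score satisfies $\mathbb ESS^T\preceq I$ and which vanishes outside $\{g:g^TP_ig\le\Theta\operatorname{tr}P_i\ \forall i\}$.*

**Proposition 3.** *For any $\nu_1,\dots,\nu_r\in\mathscr D$ and $\alpha\in(0,1)$ there is a regular density $f$ on $\mathbb R^r$ that satisfies $\int\max_j|\partial_jf|\le\alpha$ and vanishes outside $\{\tau:\|\sum_j\tau_j\nu_j\|_{\mathscr D}\le4M/\alpha\}$.*

**Proof of Theorem 1.** Suppose a causal policy meets the specifications with levels $\gamma_j'=\gamma_j-\varepsilon$ at $(\rho,\sigma)$. Throughout the proof, $u$ and $w$ are the signals of this policy. We show that (3) is feasible.

*Step 1: duality.* Consider the convex compact set
$$\mathcal Y=\left\{Y=\begin{bmatrix}1&\nu^T\\ \nu&X\end{bmatrix}\succeq0:\ Q(X)\in\mathcal T\right\}.$$
Slater's condition holds at $\nu=0$, $X=\delta I$ for small $\delta>0$. By Lagrange duality, the $j$th inequality in (3) holds for some $\lambda^j\ge0$ if and only if
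$$\max_{Y\in\mathcal Y}\operatorname{tr}(W_j[\chi]Y)\le\gamma_j.\tag{4}$$
Let $\mathcal C$ be the convex set of those $\chi$ that satisfy the covariance inequalities in (3). It suffices to prove the following claim:
$$\text{for all }Y_1,\dots,Y_r\in\mathcal Y\text{ there is }\chi\in\mathcal C\text{ with }\operatorname{tr}(W_j[\chi]Y_j)\le\gamma'_j\ \ \forall j.\tag{5}$$

Indeed, the tuples $U=(\omega_1Y_1,\dots,\omega_rY_r)$, with $Y_j\in\mathcal Y$ and $\omega$ in the probability simplex, form a convex compact set. The function
$$\sum_j\big(\operatorname{tr}(W_j[\chi]U_j)-\gamma_j'(U_j)_{00}\big)$$
is continuous, convex in $\chi$ and linear in $U$. By (5), its infimum over $\mathcal C$ is nonpositive for each $U$. Sion's minimax theorem then gives a $\chi\in\mathcal C$ for which its maximum over $U$ is at most $\varepsilon$. This $\chi$ satisfies (4) for all $j$.

*Step 2: a prior.* Fix $Y_1,\dots,Y_r\in\mathcal Y$, with blocks $\nu_j,X_j$. Since $\nu_j\nu_j^T\preceq X_j$, we have $\nu_j\in\mathscr D$. Define a matrix $R\succeq0$ and a centre $c$ as follows:

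- In case (a), $R^2=X_1-\nu_1\nu_1^T$ and $c=\nu_1$.
- In case (b), $R^2=\sum_jX_j$ and $c=0$.
- In case (c), $R^2=\sum_jX_j$ and $c=\sum_j\tau_j\nu_j$, where $\tau$ has the density $f$ of Proposition 3.

Let $g$ have the density $p$ of Proposition 2 for $P_i=RQ_iR$, and let $g'$ be standard Gaussian. Take $\theta,\tau,g,g'$ independent, and set
$$\zeta=c+\sigma Rg,\qquad e=\sigma g'.$$

Then $\zeta\in\rho\mathscr D$ almost surely. In case (a) this follows from
$$|Q_i^{1/2}\zeta|\le|Q_i^{1/2}\nu_1|+\sqrt{\Theta\operatorname{tr}Q_iR^2}\le\sqrt{(1+\Theta)\operatorname{tr}Q_iX_1}.$$
In the other cases $Q(R^2)\in r\mathcal T$, so $\|Rg\|_{\mathscr D}\le\sqrt{r\Theta}$, and the triangle inequality applies.

Put $\eta=(g,g')$ and $\Lambda=\sigma\operatorname{diag}(R,I)$, so that $\xi=(c,0)+\Lambda\eta$. The score of $\eta$ is $S=(S_g,g')$, where $S_g$ is the score of $p$. It satisfies $\mathbb ESS^T\preceq I$.

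From now on, expectations include the prior. We ignore mode paths of probability zero. By (2), $\mathbb E[|w|^2\mid\theta,\zeta]$ is bounded on $\rho\mathscr D$, which justifies all integrals below.

*Step 3: the gains.* The matrix $\mathbb E[u_tS^T\mid\theta]$ depends only on $\theta_0^t$. If $O_t\Lambda a=0$, then $u_t$ is unchanged when $\eta$ moves in direction $a$. By (1), the matrix therefore annihilates $a$. Hence there is $H_t=H_t[\theta_0^t]$ with
$$\mathbb E[u_tS^T\mid\theta]=H_tO_t\Lambda .$$
We take these as the gains of $\chi$. Since $\mathbb E[\xi S^T\mid\theta]=\Lambda$, the closed-loop matrices of $\chi$ satisfy
$$\mathbb E[wS^T\mid\theta]=[Z,K]\Lambda.\tag{6}$$

For a square-integrable scalar $V$ and $a=\mathbb E[VS]$, we have
$$|a|^2=\mathbb E[(V-\mathbb EV)\,a^TS]\le|a|\sqrt{\operatorname{Var}V}.$$
Applying this conditionally on $\theta$ to all linear forms in $w$ gives
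$$\sigma^2(ZR^2Z^T+KK^T)\preceq\operatorname{Cov}(w\mid\theta).\tag{7}$$

If $m=1$, independence of $g'$ and $\zeta$ gives $\sigma K=\mathbb E[(w-\mathbb E[w\mid\zeta])g'^T]$. The same argument then yields $\sigma^2KK^T\preceq\mathbb E\operatorname{Cov}(w\mid\zeta)$. The given policy obeys the covariance bounds for each $\zeta$, and $\sigma\ge1$. Thus $\chi\in\mathcal C$ for any choice of the offsets $h_t$.

*Step 4: the offsets.* For a specification of averaged type,
$$\operatorname{tr}(W_j[\chi]Y_j)=\mathbb E\Big[q_j(b+Z\nu_j)+\operatorname{tr}\mathcal A_j\big(Z(X_j-\nu_j\nu_j^T)Z^T+KK^T\big)\Big].\tag{8}$$

In case (a), put $h_t=\mathbb E[u_t-H_tv_0^t\mid\theta]$, which depends only on $\theta_0^t$. Since $\mathbb E\xi=(\nu_1,0)$, we get $b+Z\nu_1=\mathbb E[w\mid\theta]$. By (7), the value (8) is at most
$$\mathbb E\big[q_1(\mathbb E[w\mid\theta])+\operatorname{tr}\mathcal A_1\operatorname{Cov}(w\mid\theta)\big]=\mathbb Eq_1(w)\le\gamma_1'.$$

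In case (b), put $h_t=0$. Then $b=0$, and $X_j\preceq R^2$ together with (7) gives
$$\operatorname{tr}(W_j[\chi]Y_j)\le\mathbb E\operatorname{tr}\mathcal A_j(ZR^2Z^T+KK^T)\le\mathbb Eq_j(w)\le\gamma_j'.\tag{9}$$

In case (c), each specification receives its own prior. Let $k=\max_j|\partial_jf|$, and define
$$f_0=\Big(1-\int k\Big)f+k,\qquad f_j=f_0-\partial_jf\quad(1\le j\le r).$$
These are probability densities vanishing outside the set in Proposition 3. Moreover, $f_0$ is even and $f_j\ge(1-\alpha)f$. Let $\mathbb E_j$ and $\operatorname{Cov}_j$ refer to the model of Step 2 with $\tau\sim f_j$.

Put $h_t=\mathbb E_0[u_t\mid\theta]$, again a function of $\theta_0^t$. As $\mathbb E_0\xi=0$, we have $b=\mathbb E_0[w\mid\theta]$.

Since $\nu_j\nu_j^T\preceq R^2$, there is a vector $a_j$ with $\sigma Ra_j=\nu_j$. Increasing $\tau_j$ by any amount and decreasing $g$ by the same multiple of $a_j$ leaves $\xi$, and hence $w$, unchanged. Apply (1) to the joint density of $(\tau,\eta)$, and then use (6):
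$$-\int\mathbb E[w\mid\theta,\tau]\,\partial_jf(\tau)\,d\tau=\mathbb E[wS_g^T\mid\theta]\,a_j=Z\nu_j .$$
Consequently
$$\mathbb E_j[w\mid\theta]=b+Z\nu_j.\tag{10}$$

A second-moment matrix about any point dominates the covariance matrix. Hence $f_j\ge(1-\alpha)f$ and (7) imply
$$\operatorname{Cov}_j(w\mid\theta)\succeq(1-\alpha)\operatorname{Cov}(w\mid\theta)\succeq ZR^2Z^T+KK^T .$$
With (8) and (10), this gives $\operatorname{tr}(W_j[\chi]Y_j)\le\mathbb E_jq_j(w)\le\gamma_j'$.

Finally, for a specification of mean type, keep the same $\chi$ and replace $(w,b,Z,K)$ in the estimates by
$$\big(\mathbb E[w\mid\zeta],\ \mathbb Eb,\ \mathbb EZ,\ 0\big).$$
Formula (8) then holds by the definition of $W_j$. The first block of (6) and the identities for the means follow by averaging over $\theta$. The second block of (6) holds because $g'$ is independent of $\zeta$. Thus (7) and the estimates above apply unchanged. This proves (5). ∎

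### 4.1 The critical level

For one specification, the result can be stated on the original set $\mathscr D$, in the form used in [1].

**Corollary 4.** *Let $r=1$, and suppose that the best affine value at $\zeta=0$, namely $\Psi_*=\inf_\chi W_1[\chi]_{00}$, is finite. If (3) is infeasible and $\varepsilon>0$, then no causal policy meets the specifications at $(1,1)$ with level*
$$\gamma^-=\Psi_*+\frac{\gamma_1-\Psi_*}{\Theta+1}-\varepsilon .$$

**Proof.** Suppose one does, and let $\gamma_0=\gamma^-+\varepsilon$. Apply Theorem 1(a) with the matrices $(\Theta+1)Q_i$. We obtain $\chi\in\mathcal C$ and $\lambda\ge0$ with
$$W_1[\chi]\preceq\operatorname{diag}\Big(\gamma_0-\phi(\lambda),\ (\Theta+1)\sum_i\lambda_iQ_i\Big).$$
The upper left entry gives $\phi(\lambda)\le\gamma_0-\Psi_*$. Hence $\chi$ and $(\Theta+1)\lambda$ solve (3) with level $\gamma_0+\Theta\phi(\lambda)\le\gamma_1$, a contradiction. ∎

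### 4.2 Computation with full switching memory

Let $\mathcal T=[0,1]^s$. Assume that all specifications are of averaged type, with $\beta_j=0$ and positive levels scaled to $\gamma_j=1$, and that there are no covariance bounds. Choose coordinates for $\zeta$ in which $\sum_iQ_i=I$, and put
$$\mathcal S=\{X\succeq0:\operatorname{tr}Q_iX\le1\ \forall i\},\qquad \Gamma=1+\sum_j\mathbb E\operatorname{tr}(\mathcal G^T\mathcal A_j\mathcal G).$$
The number $\Gamma$ measures the open-loop mean-square gain. It may be exponential in $N$ for an unstable plant.

We count real arithmetic operations, square roots, random draws, and Euclidean projections onto $\mathcal S$. Each projection is a semidefinite program of polynomial size.

**Theorem 5.** *Under these assumptions, suppose that some causal policy meets the specifications at $(\sqrt{r\Theta},1)$. For $\varepsilon\in(0,1)$, a randomized algorithm returns, with probability at least $1-\varepsilon$, an affine policy that is feasible for (3) with levels $1+\varepsilon$. Both the design and the online evaluation of this policy take a number of operations polynomial in the system dimensions, $N,m,r,s,\Gamma$ and $1/\varepsilon$.*

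The proof is in Appendix A3. It combines the classical Riccati recursion for jump systems [13] with online learning, as in [14]. The additional ingredient is a sampling distribution on mode paths that keeps the gradient estimates bounded.

## 5 Illustration, Extremal Examples

Call an instance a *gap instance at $(\rho,\sigma)$* if (3) is infeasible but, for some $\varepsilon>0$, a causal policy meets the levels $\gamma_j-\varepsilon$ at $(\rho,\sigma)$.

**Theorem 6.** *Gap instances with $m=N=1$, $\mathcal T=[0,1]^s$ and averaged specifications exist in each of the following cases.*

- *(i) $r$ is fixed, $s\to\infty$, $\rho^2=(2-o(1))r\ln s$, and $\sigma$ is arbitrary.*
- *(ii) $r$ is fixed, $s\to\infty$, $\rho^2=(2-o(1))r\ln s$, $\sigma=1$, and all $\beta_j=0$.*
- *(iii) $r=2$, $s=1$, $\sigma=1$, and $\rho$ is any prescribed positive number.*

Thus the asymptotic factor $2r\ln s$ is optimal in all three parts of Theorem 1, and part (c) has no analogue with $\sigma=1$.

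**Proof.** In all examples $A_0=B_0=C_0=0$ and $x_1=y_0=(d_0,e_0)$, with $e_0$ scalar.

For (i) and (ii), split $d_0$ into blocks $d^1,\dots,d^r\in\mathbb R^k$, where $k=\lceil\ln^2s\rceil$. Following the idea of the logarithmic gap example in [3], we approximate a ball by a polytope. Draw independent standard Gaussian vectors $a_1,\dots,a_s\in\mathbb R^{rk}$, with blocks $a_i^j$. Gaussian concentration gives
$$\max_{i,j}|a_i^j|\le\sqrt k+2\sqrt{\ln s}$$
with probability at least $1-r/s$.

For fixed $\delta\in(0,1)$, a fixed unit vector $y$ and large $s$,
$$\mathbb P\Big(\max_i(a_i^Ty)^2<2(1-\delta)\ln s\Big)\le\exp(-s^{\delta/2}).$$
The unit sphere has a $1/k$-net with at most $(3k)^{rk}$ points, so a union bound applies. Passing from the net to the sphere changes $\max_i|a_i^Ty|$ by $o(1)$. Letting $\delta\to0$ slowly, we can fix vectors with
$$L:=\min_{|y|=1}\max_i(a_i^Ty)^2\ge(2-o(1))\ln s,\qquad c:=\frac{k}{\max_{i,j}|a_i^j|^2}\ge1-o(1).$$

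Set $\zeta^TQ_i\zeta=|z|^2+(a_i^Td_0)^2$. Then $|d_0|^2\le\rho^2/L$ on $\rho\mathscr D$. Let $X_j$ be $c/k$ times the projector onto the block $d^j$. Then $Y_j=\operatorname{diag}(1,X_j)\in\mathcal Y$. Take any $\rho^2<crL$, and choose $\gamma$ with $\rho^2/(rL)<\gamma<c$. Let the control be $(u^1,\dots,u^r)\in\mathbb R^r$, with arithmetic mean $\bar u$.

(i) Impose
$$\mathbb E\big[|d^j|^2+u^j-\bar u\big]\le\gamma,\qquad j=1,\dots,r.$$
Every affine policy has $\sum_j\operatorname{tr}(W_jY_j)=rc>r\gamma$, so (4) fails for some $j$. Under $u^j=-|d^j|^2$, every left side equals $|d_0|^2/r\le\rho^2/(rL)<\gamma$, at any noise level.

(ii) For $\kappa>0$, impose
$$\mathbb E\Big[|d^j|^2+\frac{(u^j-\bar u+\kappa e_0)^2}{2\kappa}\Big]\le\gamma+\frac\kappa2,\qquad j=1,\dots,r.$$
For an affine policy, let $l_j$ be the coefficient of $e_0$ in $u^j-\bar u$. Then $\sum_jl_j=0$ and $\operatorname{tr}(W_jY_j)\ge c+\kappa/2+l_j$, so (4) again fails. Under $u^j=-|d^j|^2e_0$, the $j$th left side equals
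$$\frac{|d_0|^2}r+\frac\kappa2+\frac{(|d_0|^2/r-|d^j|^2)^2}{2\kappa}.$$
For large $\kappa$ this is uniformly below $\gamma+\kappa/2$ on $\rho\mathscr D$.

(iii) Let $d_0,u_0$ be scalar, $Q_1=I$ and $\kappa=2\rho^2$. Impose the two specifications
$$\mathbb E\Big[\pm d_0+\frac{(u_0\mp\kappa e_0)^2}{2\kappa}\Big]\le\frac{\kappa+1}2 .$$
If an affine policy has coefficient $l$ on $e_0$, the respective left sides at $d_0=\pm1$, $z=0$ are at least $1+\kappa/2\mp l$. One of them is too large, so (3) is infeasible. Under $u_0=d_0e_0$, both equal $\kappa/2+d_0^2/(2\kappa)$, which is at most $\kappa/2+1/4$ on $\rho\mathscr D$. ∎

## 6 Summary and Outlook

With full switching memory, the convex program of [1, 2] certifies limits on all causal policies with mean-square bounded controls. For fixed $r$, the squared loss in the size of the uncertainty set is asymptotically $2r\ln s$ in the worst case. Several specifications with linear terms also require a vanishing increase of the noise.

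We have not determined the optimal factor when $r$ grows with $s$. It also remains open whether Theorem 5 extends to linear terms, and whether its dependence on $\Gamma$ can be removed.

## 7 Appendices

### A1

*Proof of Proposition 2.* Discard the zero matrices and scale the others to trace one. If none remain, take the standard Gaussian density. Otherwise, let $g$ be standard Gaussian with density $\varphi$, and put $F=\max_ig^TP_ig$.

Székely and Bakirov [12] proved that if $P\succeq0$, $\operatorname{tr}P=1$ and $y\ge1.54$, then $\mathbb P(g^TPg>y)\le\mathbb P(g_1^2>y)$. For such $y$ it follows that
$$\mathbb P(F>y)\le s\sqrt{2/(\pi y)}\,\exp(-y/2).$$
Put $\ell=\ln s+4$ and $L=\Theta-6=2\ell+3\ln\ell-5>7$. Let $\delta$ be the right side of this bound at $y=L$. Then
$$\delta\le0.18\,L^{-1/2}\ell^{-3/2}<0.01 .$$
Integrating the tail gives $\mathbb E(F-L)_+\le2\delta$. Likewise $\mathbb E(g_a^2-L)_+\le2\delta$ for $g_a=a^Tg$ with $|a|=1$. In particular,
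$$\mathbb EF\le\Theta.\tag{11}$$

Let $\psi=\min\{1,(L+4-F)_+/4\}$ and $c=\mathbb E\psi^2\ge1-\delta$. The density $p_0=\psi^2\varphi/c$ is regular. Since $|\nabla F|^2\le4F$, we have $4|\nabla\psi|^2\le(L+4)\mathbf 1_{F>L}$. Gaussian integration by parts gives
$$\begin{aligned}c\int\frac{(\partial_ap_0)^2}{p_0}&=\mathbb E(2\partial_a\psi-g_a\psi)^2\\&=c+4\mathbb E(\partial_a\psi)^2+\mathbb E\big[(g_a^2-1)(1-\psi^2)\big]\\&\le c+(L+4)\delta+(L-1)\delta+2\delta .\end{aligned}$$
Thus the score of $p_0$ has second moment at most $JI$, where $J=1+(2L+5)\delta/(1-\delta)$.

Dilating $p_0$ by $\sqrt J$ gives a regular density $p$ with $\mathbb ESS^T\preceq I$, supported in $\{F\le(L+4)J\}$. For $\ell\ge4$ we have $L+4\le2.8\ell$ and $(2L+5)^2/L\le4(L+4)+8\le13.2\ell$. Therefore
$$(L+4)(J-1)\le\frac{0.18\cdot2.8\cdot\sqrt{13.2}}{0.99}<2,$$
and $(L+4)J\le\Theta$. ∎

### A2

*Proof of Proposition 3.* Let $G(\tau)=\|\sum_j\tau_j\nu_j\|_{\mathscr D}$, and let $\tau$ have the product Laplace density $l(\tau)\propto\exp(-\frac\alpha2\sum_j|\tau_j|)$. The triangle inequality gives $\mathbb EG\le2r/\alpha$.

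We can also write $\tau_j=\sqrt{V_j}\,g_j$, where the $g_j$ are standard Gaussian, the $V_j$ are exponential with mean $8/\alpha^2$, and all are independent. Condition on $V$, and apply (11) with $P_i=D^TQ_iD$, where $D$ has columns $\sqrt{V_j}\,\nu_j$. The vector $(\operatorname{tr}P_i)_i$ lies in $(\sum_jV_j)\mathcal T$, so
$$\mathbb E[G^2\mid V]\le\Theta\sum_jV_j .$$
Together the two bounds give $\mathbb EG\le2M/\alpha$.

Put $L=4M/\alpha$, $\psi=(1-G/L)_+$ and $c=\mathbb E\psi\ge1/2$. The density $f=\psi l/c$ is regular and has the required support. Since $|\partial_jG|\le1$,
$$\max_j|\partial_jf|\le\frac\alpha2f+\frac{l}{cL}.$$
The right side has integral at most $\alpha/2+\alpha/(2M)\le\alpha$. ∎

### A3

*Proof of Theorem 5.* We use policies with $h=0$. Write $F=[Z,K]$ and
$$V_j[\chi]=\mathbb E[F^T\mathcal A_jF],\qquad c_j(\chi,X)=\operatorname{tr}\big(V_j[\chi]\operatorname{diag}(X,I)\big).$$
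For $X\succeq0$, the function $c_j$ is nonnegative, convex in $\chi$, and affine and nondecreasing in $X$. By (4), we need $\max_{X\in\mathcal S}c_j(\chi,X)\le1+\varepsilon$ for all $j$.

Let $\delta=\varepsilon/8$ and $\mathcal S_\delta=(1-\delta)\mathcal S+\delta I/n\subset\mathcal S$. Take $X_1,\dots,X_r\in\mathcal S_\delta$ and a probability vector $\omega$ with all $\omega_j\ge\delta/r$. Put
$$X=\sum_jX_j,\qquad\Xi=\operatorname{diag}(X,I),\qquad\mathcal A=\sum_j\omega_j\mathcal A_j .$$
Matrices in $\mathcal S$ have trace at most $s$, so $(\delta/n)I\preceq\Xi\preceq rsI$. By (9), some policy with $h=0$ satisfies
$$\sum_j\omega_jc_j(\chi,X)\le1.\tag{12}$$

*Computing such a policy.* The left side of (12) is $\mathbb Ew^T\mathcal Aw$ for $\xi\sim\mathcal N(0,\Xi)$. The augmented state $\mathsf x_t=(\xi,x_0^t,u_0^{t-1})$ obeys a jump linear recursion $\mathsf x_{t+1}=\mathsf A_t[\theta_t]\mathsf x_t+\mathsf B_t[\theta_t]u_t$. Write $w^T\mathcal Aw=\mathsf x_N^TP_N\mathsf x_N$, and compute backwards, for each value of $\theta_t$,
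$$\begin{gathered}\bar P_t=\mathbb E[P_{t+1}\mid\theta_t],\qquad\Omega_t=\mathsf B_t^T\bar P_t\mathsf B_t,\qquad L_t=-\Omega_t^\dagger\mathsf B_t^T\bar P_t\mathsf A_t,\\ P_t=(\mathsf A_t+\mathsf B_tL_t)^T\bar P_t(\mathsf A_t+\mathsf B_tL_t).\end{gathered}$$
For fixed $\xi$ and any controls $u_t$ depending on $(\xi,\theta_0^t)$, completing squares gives
$$\mathbb Ew^T\mathcal Aw=\mathbb E\,\mathsf x_0^TP_0\mathsf x_0+\sum_t\mathbb E\,|\Omega_t^{1/2}(u_t-L_t\mathsf x_t)|^2.\tag{13}$$

Given $\theta_0^{t-1}$, the state $\mathsf x_t$ is a linear function $\mathsf x_t(\xi,u_0^{t-1})$. Also,
$$\mathbb E[\xi\mid\theta_0^t,v_0^t]=\Pi_t\xi,\qquad\Pi_t=\Xi O_t^T(O_t\Xi O_t^T)^\dagger O_t .$$
The error in estimating $\mathsf x_t$ does not depend on the causal policy. Hence the policy
$$u_t=L_t\,\mathsf x_t(\Pi_t\xi,u_0^{t-1})\tag{14}$$
minimizes every term of (13) after averaging over $\xi$. It therefore satisfies (12). It is linear in $v_0^t$ and can be evaluated along any mode path in polynomially many operations.

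*Estimating its matrices $V_j$.* For $0\le k\le N$, let $\Phi_k\xi$ be the trajectory obtained with $u_t=0$ for $t<k$ and $u_t=L_t\mathsf x_t$ for $t\ge k$. Set $\Pi_{-1}=0$ and $\Pi_N=I$. By linearity and induction on $t$, the control (14) is the sum over $k$ of these controls, applied to $(\Pi_k-\Pi_{k-1})\xi$. Its closed-loop matrix is therefore
$$F=\sum_{k=0}^N\Phi_k(\Pi_k-\Pi_{k-1}).$$
The matrices $\Xi^{-1/2}\Pi_k\Xi^{1/2}$ are orthogonal projectors with nested ranges. So, on every mode path,
$$F\Xi F^T\preceq\sum_k\Phi_k\Xi\Phi_k^T.\tag{15}$$

Put $U(\theta)=1+\sum_k\operatorname{tr}(\Phi_k^T\mathcal A\Phi_k)$. By (13), the control defining $\Phi_k$ has expected cost at most that of the zero control. Hence $\mathbb EU\le(N+1)\Gamma$.

Each $\Phi_k$ is a time-ordered product of matrices that depend on one mode each. Thus $\mathbb E[U\mid\theta_0^t]$ is computed by backward recursions like the one for $P_t$; compare [1, Proposition 5]. We can then draw a path with probability $\mathbb P(\theta)U(\theta)/\mathbb EU$, by choosing $\theta_t$ successively with probability
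$$\mathbb P(\theta_t\mid\theta_0^{t-1})\,\frac{\mathbb E[U\mid\theta_0^t]}{\mathbb E[U\mid\theta_0^{t-1}]}.$$
On this path, set $\hat V_j=F^T\mathcal A_jF\cdot\mathbb EU/U(\theta)$. This is a positive semidefinite unbiased estimate of $V_j$. By (15), the bounds on $\Xi$, and $\mathcal A_j\preceq(r/\delta)\mathcal A$,
$$\operatorname{tr}\hat V_j\le B:=(N+1)\Gamma r^2sn/\delta^2 .$$

*The iteration.* In round $l=1,\dots,J$, compute the policy $\chi^l$ of (14) for the current $\omega^l$ and $X^l=\sum_jX_j^l$, and draw the estimates $\hat V_j$. Use them to take projected gradient ascent steps:

- for each $X_j\in\mathcal S_\delta$, with payoff $c_j(\chi^l,\cdot)$;
- for $\omega$ in the restricted simplex, with payoff $\omega\mapsto\sum_j\omega_jc_j(\chi^l,X^l)$.

All domains have diameter at most $D=2s$, and all estimated gradients have norm at most $G=Br^2s$. With step size $D/(G\sqrt J)$, the average regret for the estimated payoffs is at most $DG/\sqrt J$ [15].

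For one of these $r+1$ sequences, denote the iterates by $p^l$ and the gradient errors by $\Delta^l$. Passing to the true payoffs adds at most
$$D\Big|\frac1J\sum_l\Delta^l\Big|+\Big|\frac1J\sum_l\langle\Delta^l,p^l-p^1\rangle\Big|$$
to the average regret. The errors are martingale differences, so each term has second moment at most $D^2G^2/J$. Take $J=\lceil18(r+1)D^2G^2/(\delta^2\varepsilon)\rceil$. By Chebyshev's inequality, with probability at least $1-\varepsilon$ all true average regrets are at most $\delta$.

On this event, let $\bar\chi=\frac1J\sum_l\chi^l$ and $\bar c_j=\frac1J\sum_lc_j(\chi^l,X^l)$. The regret bound for $\omega$ and (12) give
$$(1-\delta)\bar c_j\le1+\delta.$$
The regret bound for $X_j$, convexity in $\chi$, and $X_j^l\preceq X^l$ give
$$(1-\delta)\max_{X\in\mathcal S}c_j(\bar\chi,X)\le\bar c_j+\delta .$$
Hence this maximum is at most $(1+2\delta)/(1-\delta)^2\le1+\varepsilon$. The policy $\bar\chi$ is evaluated by running the $J$ recursions (14) on the same purified outputs and averaging their controls. ∎

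## References

1. G. Kotsalis, G. Lan, Robust affine control of linear stochastic systems. arXiv:1801.00170.
2. G. Kotsalis, G. Lan, A. Nemirovski, Convex optimization for finite horizon robust covariance control of linear stochastic systems. *SIAM J. Control Optim.* 59, 2021; arXiv:2007.00132.
3. A. Nemirovski, C. Roos, T. Terlaky, On maximization of quadratic form over intersection of ellipsoids with common center. *Math. Programming* 86, 1999.
4. A. Ben-Tal, S. Boyd, A. Nemirovski, Extending scope of robust optimization: comprehensive robust counterparts of uncertain problems. *Math. Programming* 107, 2006.
5. A. Juditsky, A. Nemirovski, Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.* 46, 2018.
6. D. Bertsimas, D. Iancu, P. Parrilo, Optimality of affine policies in multistage robust optimization. *Math. Oper. Res.* 35, 2010.
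7. D. Bertsimas, V. Goyal, On the power and limitations of affine policies in two-stage adaptive optimization. *Math. Programming* 134, 2012.
8. J. Nylöf, D. Kuhn, J. Lygeros, G. Ferrari-Trecate, Optimality of affine policies in distributionally robust linear-quadratic control with temporally correlated noise. arXiv:2609.27653, 2026.
9. R. Gill, B. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.
10. P. Bickel, Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* 9, 1981.
11. R. Booton, Nonlinear control systems with random inputs. *IRE Trans. Circuit Theory* 1, 1954.
12. G. Székely, N. Bakirov, Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields* 126, 2003.
13. O. Costa, M. Fragoso, R. Marques, *Discrete-Time Markov Jump Linear Systems*. Springer, 2005.
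14. A. Ben-Tal, E. Hazan, T. Koren, S. Mannor, Oracle-based robust optimization via online learning. *Oper. Res.* 63, 2015.
15. M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent. *Proc. ICML*, 2003.
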